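# COMPARING REWARD MACHINES WITHOUT BUILDING THEIR PRODUCT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two reward machines can be compared by the worst-case regret of optimizing one in place of the other. For machines with $K$ states, both regret and its recent proxy STARM are computed on a product that can have order $K^2$ states. We ask how accurately regret can be determined in less time than it takes to build this product. For horizon $T$ and every $\varepsilon>0$, we give an algorithm that runs in time $K^{1+\varepsilon}\operatorname{poly}(T)$ and returns an upper bound on regret that is tight within a factor $2^{O(1+T/\log K)}$. At logarithmic horizons this factor is constant, whereas STARM can be off by a power of $K$. We then show that the exponent is optimal. Under the Orthogonal Vectors Hypothesis, no algorithm with running time $K^{2-\Omega(1)}$ achieves a factor $2^{o(T/\log K)}$. The lower bound holds in every fixed ergodic environment in which the agent can influence the labels but cannot force them.

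## 1 INTRODUCTION

Reward machines (RMs) are finite automata that specify history-dependent tasks in reinforcement learning (Toro Icarte et al., 2018). When an RM is learned or edited, we want to know how much performance can be lost by using it in place of the original. Anonymous (2026) measure this loss by normalized worst-case regret, and introduce a pseudometric, STARM, that bounds it for machines of bounded size.

That work proposes distances as a route to inference over very large machines, and there are two obstacles. First, STARM and regret are both computed on the synchronized product of the two machines, whose size can be quadratic in theirs. Second, STARM can underestimate regret by a factor exponential in the horizon (Anonymous, 2026, Proposition 2). Since the proxy uses the same product as the quantity it estimates, we ask: *how much can be learned about regret without building the product?*

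The triangle inequality offers a way to avoid most of the product. Once a few pairs of machine states are known to be close, many others need not be examined. Each such inference loses a constant factor, and these losses multiply over time. However, all label sequences of length $\varepsilon\log K$ can be enumerated cheaply, so the inference is needed only about $T/\log K$ times over a horizon $T$.

In this work, we turn this observation into an almost-linear algorithm and prove that its loss is unavoidable. The algorithm stores a sparse set of certified pairs and uses random trials to find the pairs it is missing. The lower bound uses the environment's own randomness to hide a constant factor of regret in every $O(\log K)$ steps. Under a standard complexity hypothesis, the best achievable factor is therefore
$$2^{\Theta(T/\log K)}$$
at every running-time exponent strictly between one and two. One consequence is that no distance computable in time $K^{2-\Omega(1)}$ can have regret constants polynomial in $K$.

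Appendix A discusses earlier work and the ideas we borrow from it.

## 2 PRELIMINARIES

**Setting.** We fix a finite labeled Markov decision process $\mathcal M$ with states $S$, actions $A$, kernel $P$, initial distribution $\mu_0$, discount $\gamma\in(0,1)$, and labeling $L:S\to\Sigma$, where $|\Sigma|\ge2$. Its parameters are rational. Policies may be randomized and history-dependent, and $\pi_{\rm ref}$ denotes the uniform policy. Logarithms are binary.

**Reward machines.** An RM $\mathcal R=(U,u_0,\delta,R)$ updates its state by $u_t=\delta(u_{t-1},L(s_t))$. Its return at horizon $T$ is
$$J^T(\pi)=\mathbb E_\pi\sum_{t=1}^T\gamma^{t-1}R(u_{t-1},L(s_t)),$$
and $J=J^\infty$. We compare two machines $\mathcal R_1,\mathcal R_2$ with at most $K\ge2$ states each.

**Regret.** For a function $F$ of the policy, $\operatorname{rng}F=\max_\pi F(\pi)-\min_\pi F(\pi)$ is a seminorm. Following Anonymous (2026), we set
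$$\operatorname{Reg}=\max_{(i,j)\in\{(1,2),(2,1)\}}\ \sup_{J_j(\pi')\ge J_j(\pi)}\frac{J_i(\pi)-J_i(\pi')}{\operatorname{rng}J_i},$$
where terms with zero range count as zero. We write $\operatorname{Reg}_T$ for the same quantity computed from $J_1^T,J_2^T$. The two agree when the machines pay nothing after step $T$.

**Approximation.** Algorithms receive the transition and reward tables of both machines and run on a word RAM. Rewards are integers with at most $W$ bits. A *factor-$\phi$ approximation* outputs, with probability at least $2/3$, a number $\hat r$ satisfying $\operatorname{Reg}_T\le\hat r\le\phi\operatorname{Reg}_T$. Hidden constants may depend on $\mathcal M$.

**Orthogonal vectors.** Given sets $\mathsf A,\mathsf B\subseteq\{0,1\}^D$ of $N$ vectors each, the Orthogonal Vectors problem asks whether some $\mathsf a\in\mathsf A$ and $\mathsf b\in\mathsf B$ have inner product zero. The *Orthogonal Vectors Hypothesis* (OVH) states that for every $\xi>0$ there is a constant $c$ such that no bounded-error algorithm solves this problem with $D=\lceil c\log N\rceil$ in time $O(N^{2-\xi})$. It follows from the randomized Strong Exponential Time Hypothesis (Impagliazzo et al., 2001; Williams, 2005).

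## 3 APPROXIMATING REGRET

We first reduce regret to a distance between machine states, and then approximate that distance from a sparse set of pairs. All proofs appear in Appendix B.

### 3.1 From regret to distances between states

The range of each $J_i^T$ can be computed by backward induction on that machine alone. If both ranges vanish, regret is zero, and if exactly one vanishes, it is one. Otherwise we rescale the rewards so that both ranges equal one, which does not change regret.

**Lemma 1.** *If $\operatorname{rng}J_1^T=\operatorname{rng}J_2^T=1$, where $T\le\infty$, then*
$$\operatorname{Reg}_T\le\operatorname{rng}(J_1^T-J_2^T)\le2\operatorname{Reg}_T.$$

Backward induction on the product thus gives a factor-two approximation with $O(K^2T)$ arithmetic operations.

To go faster, regard the rescaled machines as one machine with state set $U=U_1\sqcup U_2$. Divide the horizon into $m=\lceil T/b\rceil$ blocks of at most $b$ steps, numbered $0,\dots,m-1$. A *block policy* depends only on the environment history within a block.

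Suppose block $j$ starts with the environment in $s$ and the machine in $u$. Let $G_j^\pi(s,u)$ be the change in expected remaining return, with the original weights $\gamma^{t-1}$, when the block policy $\pi$ replaces $\pi_{\rm ref}$ during block $j$ only. For $x=(s,u,v)\in S\times U\times U$, define $\sigma_m=0$ and
$$\lambda_j(x)=\max_\pi\big|G_j^\pi(s,u)-G_j^\pi(s,v)\big|,\qquad \sigma_j(x)=\lambda_j(x)+\max_\pi\mathbb E_\pi\,\sigma_{j+1}(x').\tag{1}$$
Here $x'$ is the triple at the end of the block, after $u$ and $v$ have read the same labels. Let $\sigma=\mathbb E_{s\sim\mu_0}\,\sigma_0(s,u_{0,1},u_{0,2})$.

**Lemma 2.** *Each $\sigma_j(s,\cdot,\cdot)$ is a pseudometric on $U$, and*
$$\operatorname{Reg}_T\le2\sigma\le4m\operatorname{Reg}_T.$$

### 3.2 An almost-linear algorithm

**Pair tables.** We store pairs of machine states in a structure that *covers* many more pairs than were inserted. Only uncovered pairs may be inserted.

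**Lemma 3.** *Let $\Delta\ge2$ and $k\ge0$ be integers. On a set of at most $n\le\Delta^k$ elements, there is a deterministic pair table with the following properties.*

1. *The elements of a covered pair are joined by a chain of fewer than $5^k$ inserted pairs.*
2. *Every sequence of insertions has length at most $2n\Delta$.*
3. *A coverage query takes $O(k+1)$ dictionary operations, and an insertion takes $O(k+\Delta)$.*

**Upper bounds.** Put $\alpha=5^k$. Choose an integer $B$ such that every nonzero $\sigma_j(x)$ lies in $[2^{-B},2^B]$. We keep one table on $U$ for every block $j$, environment state $s$, and threshold $\theta\in\{0,2^{-B},2^{-B+1},\dots,2^B\}$. It will receive only pairs with $\sigma_j(s,u,v)\le\theta$.

Let $\bar\sigma_j(s,u,v)$ be the minimum of $2^B$ and all values $\alpha\theta$ such that table $(j,s,\theta)$ covers $(u,v)$. Set $\bar\sigma_m=0$. The *backup* at $x$ is
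$$\beta_j(x)=\lambda_j(x)+\max_\pi\mathbb E_\pi\,\bar\sigma_{j+1}(x').$$
Let $p_{j,x}$ be the distribution of $x'$ under a maximizing block policy, with ties broken by a fixed rule.

**Trials.** A trial starts at $j=0$ in an initial triple. At $x=(s,u,v)$ in block $j$, it computes $\beta=\beta_j(x)$ and takes the first applicable step below.

1. If $\bar\sigma_j(x)>2\alpha\beta$, insert $(u,v)$ into table $(j,s,\theta)$ and stop. Here $\theta=0$ if $\beta<2^{-B}$, and $\theta=2^{\lceil\log\beta\rceil}$ otherwise.
2. If $\beta=0$, stop.
3. Stop with probability $\lambda_j(x)/\beta$, and move to triple $y$ in block $j+1$ with probability $p_{j,x}(y)\,\bar\sigma_{j+1}(y)/\beta$.

For each initial environment state, we run trials until sufficiently many consecutive ones make no insertion. We output
$$\hat r=2\,\mathbb E_{s\sim\mu_0}\,\bar\sigma_0(s,u_{0,1},u_{0,2}).$$

Step 3 samples each branch in proportion to its contribution to the current bound. A branch that the reference policy almost never visits is therefore explored whenever it accounts for much of that bound.

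**Theorem 1.** *In every environment and for every fixed $\varepsilon>0$, $\operatorname{Reg}_T$ has a factor-$2^{O(1+T/\log K)}$ approximation with expected running time $K^{1+\varepsilon}\operatorname{poly}(T,W)$. The inequality $\operatorname{Reg}_T\le\hat r$ holds on every run. The constant in the approximation exponent depends only on $\varepsilon$ and $|\Sigma|$.*

For comparison, Proposition 2 of Anonymous (2026) gives machines with horizon $T$ and $T+1$ states whose regret is one and whose STARM distance is $2^{-\Omega(T)}$. At $T=\Theta(\log K)$, STARM can thus lose a power of $K$, while Theorem 1 loses a constant.

### 3.3 A matching lower bound

We use three conditions on the environment.

**Ergodicity.** The Markov chain on $S$ under $\pi_{\rm ref}$ is irreducible and aperiodic.

**Control.** From some state, two policies induce different distributions on label words of some length.

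**Chance.** For some label word $w$, the largest probability of emitting $w$ in the next $|w|$ steps, over all states and policies, lies strictly between zero and one.

Without control, every return is constant and regret is always zero. Chance follows from the other two conditions when the support of $P(\cdot\mid s,a)$ does not depend on $a$, as in a gridworld whose actions slip uniformly at random (Appendix B.5). A small example has two differently labeled states and two actions, each reaching its chosen state with probability $3/4$.

**Theorem 2.** *Assume OVH. Fix an environment satisfying ergodicity, control, and chance, and fix $0<\eta<1$. There is $c>0$ such that, for every horizon $T=T(K)$ computable in time $O(K)$ with*
$$c^{-1}\log K\le T\le K^{\eta/4}$$
*for all large $K$, no factor-$2^{cT/\log K}$ approximation runs in time $O(K^{2-\eta})$.*

*This holds even if the machines differ only in their initial state, have rewards in $\{-3,\dots,3\}$, and pay nothing after step $T$.*

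In the construction, each machine holds one bit, and the two bits initially differ. In each stage the agent sends a message of length $O(\log K)$, after which the environment tosses a coin. A machine's bit determines which of two tests it applies to the message. It keeps its bit if the test passes, and otherwise replaces the bit with the coin.

If one message passes both tests, the agent can preserve the disagreement. If none does, a fair coin removes the disagreement with probability at least $1/2$ in each stage. Deciding whether such a message exists is as hard as Orthogonal Vectors. The three conditions let us build adequate messages and coins from the labels of the given environment.

**Corollary 1.** *Assume OVH and the three conditions. Let $T$ be computable in time $O(K)$, with $T/\log K\to\infty$ and $T=K^{o(1)}$, and let rewards have $O(\log K)$ bits. For every fixed $e\in(1,2)$, the best approximation factor achievable in time $O(K^e)$ is $2^{\Theta(T/\log K)}$.*

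### 3.4 Infinite horizons and regret guarantees

For $a\ge1$, call a machine *$a$-conditioned* if $0<\max|R|\le K^a\operatorname{rng}J$. Discounting gives such machines a logarithmic effective horizon.

**Corollary 2.** *Fix $\varepsilon>0$ and an integer $a\ge1$. For $a$-conditioned machines, an algorithm with expected running time $K^{1+\varepsilon}\operatorname{poly}(W)$ returns, with probability at least $2/3$, a number satisfying*
$$\operatorname{Reg}\le\hat r\le C\,(\operatorname{Reg}+K^{-a}),\qquad C=2^{O(a)}.$$
*Under the assumptions of Theorem 2, every algorithm with this guarantee and running time $O(K^{2-\eta})$ has $C=2^{\Omega(a)}$ as $a\to\infty$.*

Without a restriction on the horizon or conditioning, the lower bound applies to any proposed replacement for STARM.

**Corollary 3.** *Under the assumptions of Theorem 2, suppose $d(\mathcal R_1,\mathcal R_2)$ is computable in time $O(K^{2-\eta})$ and satisfies $d\le\operatorname{Reg}\le U_Kd$ on machines with at most $K$ states. Then $U_K>2^{K^{\eta/5}}$ for infinitely many $K$.*

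## 4 DISCUSSION AND LIMITATIONS

We have determined, up to a constant in the exponent, how much accuracy is lost by avoiding the product of two reward machines. Almost-linear time suffices for a constant factor at logarithmic horizons. At longer horizons, the loss grows exponentially for every algorithm with running time $K^{2-\Omega(1)}$.

The lower bound is conditional on OVH. It does not cover environments in which every attainable label word can be forced, including the deterministic benchmarks of Anonymous (2026), although Theorem 1 applies there. The hard machines keep a clock, so they do not self-loop on empty labels. The bound also charges for all computation and does not address preprocessing each machine in advance.

Our results are asymptotic, and we report no experiments. The approximation exponent in Theorem 1 grows as $\varepsilon^{-2}$, and we have not tried to optimize this dependence.

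## REFERENCES

Josh Alman and Virginia Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

Ingo Althöfer, Gautam Das, David Dobkin, Deborah Joseph, and José Soares. On sparse spanners of weighted graphs. *Discrete & Computational Geometry*, 9, 1993.

Anonymous. Comparing non-Markovian tasks represented by reward machines. Submitted to ICLR 2027, 2026.

Baruch Awerbuch. Complexity of network synchronization. *Journal of the ACM*, 32(4), 1985.

Giorgio Bacci, Giovanni Bacci, Kim G. Larsen, and Radu Mardare. On-the-fly exact computation of bisimilarity distances. In *TACAS*, 2013.

Andrew G. Barto, Steven J. Bradtke, and Satinder P. Singh. Learning to act using real-time dynamic programming. *Artificial Intelligence*, 72, 1995.

Filippo Bonchi, Barbara König, and Daniela Petrişan. Up-to techniques for behavioural metrics via fibrations. In *CONCUR*, 2018.

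Sergio Calo, Anders Jonsson, Gergely Neu, Ludovic Schwartz, and Javier Segovia-Aguas. Bisimulation metrics are optimal transport distances, and can be computed efficiently. arXiv:2406.04056, 2024.

Norm Ferns, Prakash Panangaden, and Doina Precup. Metrics for finite Markov decision processes. In *UAI*, 2004.

John E. Hopcroft and Richard M. Karp. A linear algorithm for testing equivalence of finite automata. Technical report, Cornell University, 1971.

Russell Impagliazzo, Ramamohan Paturi, and Francis Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

Sham Kakade and John Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

H. Brendan McMahan, Maxim Likhachev, and Geoffrey J. Gordon. Bounded real-time dynamic programming: RTDP with monotone upper bounds and performance guarantees. In *ICML*, 2005.

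Joar Skalse, Lucy Farnik, Sumeet Ramesh Motwani, Erik Jenner, Adam Gleave, and Alessandro Abate. STARC: A general framework for quantifying differences between reward functions. In *ICLR*, 2024.

Rodrigo Toro Icarte, Toryn Klassen, Richard Valenzano, and Sheila McIlraith. Using reward machines for high-level task specification and decomposition in reinforcement learning. In *ICML*, 2018.

Michael Wehar. *On the Complexity of Intersection Non-Emptiness Problems*. PhD thesis, University at Buffalo, 2016.

Ryan Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348, 2005.

## A RELATED WORK

**Reward comparison.** Skalse et al. (2024) relate distances between Markovian rewards to regret and observe that the return range is a norm on canonicalized rewards. Lemma 1 makes this relation explicit for that norm. Anonymous (2026) extend the framework to RMs, using linear systems and linear programs on the product. We know of no earlier bounds on the accuracy attainable in subquadratic time for this problem.

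**Automata and state distances.** Hopcroft & Karp (1971) test automaton equivalence in almost-linear time by skipping pairs implied by transitivity. Up-to techniques provide related proof principles for behavioural metrics (Bonchi et al., 2018). Algorithms for bisimulation distances work on pairs of states (Ferns et al., 2004; Calo et al., 2024), sometimes exploring them on demand (Bacci et al., 2013). These works do not give a subquadratic approximation guarantee.

**Algorithmic ingredients.** Lemma 2 uses a block version of the performance difference identity (Kakade & Langford, 2002). Pair tables adapt graph clustering and greedy spanners (Awerbuch, 1985; Althöfer et al., 1993). The trials follow real-time dynamic programming (Barto et al., 1995), and weighting successors by current bounds comes from McMahan et al. (2005). Our contribution is to combine these ideas so that the size of a spanner bounds the number of trials.

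**Fine-grained complexity.** Wehar (2016) shows that intersection emptiness for two deterministic automata requires essentially quadratic time under the Strong Exponential Time Hypothesis. Our two tests are a version of that construction. The new steps are the gap amplification by a shared coin and its realization in an arbitrary environment satisfying our conditions. The recent refutation of the 3SUM and APSP hypotheses does not extend to Orthogonal Vectors (Alman & Vassilevska Williams, 2026).

## B ADDITIONAL THEORY

### B.1 Proof of Lemma 1

*Proof.* We omit the superscript $T$. Let
$$Z=\{(J_1(\pi)-J_1(\pi'),\ J_2(\pi)-J_2(\pi')):\pi,\pi'\}.$$
This set lies in $[-1,1]^2$, is symmetric about the origin, and is convex because policies can be mixed. Write $r$ for the regret and $\rho=\operatorname{rng}(J_1-J_2)$, so that $\rho=\max_Z(x-y)$.

If $(x,y)\in Z$ and $y\le0$, then $x\le\rho$. The same holds with the coordinates exchanged, so $r\le\rho$.

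Conversely, choose $(x,y)\in Z$ with $x-y=\rho$.

- If $y\le0\le x$, then $x\le r$, and the point $(-x,-y)$ gives $-y\le r$. Hence $\rho\le2r$.
- If $y>0$, choose a point $(x',-1)\in Z$. Convexity gives $\big(\frac{x+yx'}{1+y},0\big)\in Z$. Since $x'\ge-1$ and $y\le1$, we obtain $r\ge(x-y)/2$.
- If $x<0$, apply the previous case to $(-x,-y)$ with the machines exchanged. □

### B.2 Proof of Lemma 2

*Proof.* The function $\lambda_j(s,\cdot,\cdot)$ is a maximum of pseudometrics. Under a fixed block policy, the joint distribution of the final environment state $s'$ and the label word $w$ does not depend on $u$ or $v$. By backward induction,
$$(u,v)\mapsto\sigma_{j+1}(s',\delta(u,w),\delta(v,w))$$
is a pseudometric. Expectations, maxima, and sums preserve this property.

Let $F=J_1^T-J_2^T$ and $\rho=\operatorname{rng}F$. Write $x_j=(s,u,v)$ for the triple at the start of block $j$. Equation 1 is the dynamic program for
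$$\sigma=\max_\pi\sum_{j<m}\mathbb E_\pi\,\lambda_j(x_j).$$

Given a policy $\pi$, let $\pi^{(j)}$ follow $\pi$ before block $j$ and $\pi_{\rm ref}$ from then on. Conditioning on the history $h$ before block $j$ gives
$$F(\pi^{(j+1)})-F(\pi^{(j)})=\mathbb E_\pi\big[G_j^{\pi_h}(s,u)-G_j^{\pi_h}(s,v)\big],\tag{2}$$
where $\pi_h$ is the block policy that $\pi$ uses after $h$. Summing over $j$ yields $|F(\pi)-F(\pi_{\rm ref})|\le\sigma$. Thus $\rho\le2\sigma$.

For the reverse bound, fix $\pi$ and $j$. Consider two policies that follow $\pi$ before block $j$ and $\pi_{\rm ref}$ after it. Within the block, one maximizes $G_j(s,u)-G_j(s,v)$ and the other minimizes it. Since $\pi_{\rm ref}$ gives zero, the maximum is nonnegative and the minimum is nonpositive. Their difference is therefore at least $\lambda_j(x_j)$. Applying Equation 2 to both policies gives $\mathbb E_\pi\lambda_j(x_j)\le\rho$. Hence $\sigma\le m\rho$, and Lemma 1 completes the proof. □

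### B.3 Proof of Lemma 3

*Proof.* We use induction on $k$. Pairs $(u,u)$ are always covered, which settles $k=0$.

For $k\ge1$, maintain a simple undirected graph $H$, a partial map $c$ assigning *centers* to elements, and an inner table of depth $k-1$ on the centers. A pair of distinct elements is covered if it is an edge of $H$, or if both elements have centers and the inner table covers $(c(u),c(v))$.

Consider the insertion of an uncovered pair $(u,v)$. If both elements have centers, insert $(c(u),c(v))$ into the inner table, where it is uncovered. Otherwise add the edge to $H$, and process in turn each endpoint $z$ that has just reached degree $\Delta$:

- If a neighbor of $z$ is marked by a center, assign that center to $z$.
- Otherwise make $z$ a center, set $c(z)=z$, and mark its $\Delta$ neighbors by $z$.

Different centers mark disjoint sets. There are thus at most $n/\Delta\le\Delta^{k-1}$ centers, as the inner table requires.

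Each element with a center is within two edges of it. A pair inserted into the inner table therefore corresponds to a chain of at most five inserted pairs. By induction, a covered pair has a chain of length at most $2+5(5^{k-1}-1)+2=5^k-1$.

Each edge added to $H$ increases a degree that was below $\Delta$, so there are at most $n\Delta$ such insertions. The inner table receives at most $2n$ insertions, for a total of at most $2n\Delta$. A query inspects each level once. An insertion descends the levels and scans at most two lists of $\Delta$ neighbors. □

### B.4 Proof of Theorem 1

*Proof.* Set
$$k=\lceil3/\varepsilon\rceil,\qquad\Delta=\lceil(2K)^{1/k}\rceil,\qquad b=\max\{1,\lfloor\log_{|\Sigma|}\Delta\rfloor\}.$$
Then $m\le1+2kT\log|\Sigma|/\log K$.

The maxima in Equation 1 are attained by deterministic policies. All values $\sigma_j(x)$ therefore have magnitude $2^{O(T+W)}$ and a common denominator with $O(T+W)$ bits, including the rescaling by the two ranges. We can take $B=O(T+W)$.

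*The bounds are valid.* Suppose each pair inserted so far has distance at most its table's threshold. Lemmas 2 and 3 give $\sigma_j\le\bar\sigma_j$ for all $j$, and hence $\sigma_j\le\beta_j$. In step 1, either $\theta\ge\beta$, or $\beta<2^{-B}$ and $\sigma_j(x)=0$. The new insertion thus preserves the supposition. By Lemma 2, $\operatorname{Reg}_T\le\hat r$ on every run.

*There are few insertions.* In step 1 we have $\alpha\theta\le2\alpha\beta<\bar\sigma_j(x)\le2^B$. The required table therefore exists, and it does not yet cover the pair. By Lemma 3, the number of insertions is at most
$$I=m|S|(2B+2)\cdot4K\Delta.$$

*Trials detect loose bounds.* Fix the tables. Let $q_j(x)$ be the probability that a trial started at $x$ in block $j$ makes no insertion, with $q_m=1$. We claim that
$$q_j(x)\,\bar\sigma_j(x)\le(2\alpha)^{m-j}\sigma_j(x).\tag{3}$$
The left side vanishes if $j=m$, or if step 1 or step 2 applies. Otherwise $\bar\sigma_j(x)\le2\alpha\beta_j(x)$, and backward induction gives
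$$\begin{aligned}
q_j(x)\bar\sigma_j(x)&\le2\alpha\Big(\lambda_j(x)+\sum_yp_{j,x}(y)\,\bar\sigma_{j+1}(y)\,q_{j+1}(y)\Big)\\
&\le(2\alpha)^{m-j}\Big(\lambda_j(x)+\sum_yp_{j,x}(y)\,\sigma_{j+1}(y)\Big)\le(2\alpha)^{m-j}\sigma_j(x).
\end{aligned}$$

*Stopping.* Treat each initial triple $x_0$ separately, and stop after $r=\lceil\log(3|S|(I+1))\rceil$ consecutive trials without an insertion. The tables pass through at most $I+1$ configurations. Conditional on reaching a configuration with $q_0(x_0)\le1/2$, the probability of stopping in it is at most $2^{-r}$. With probability at least $2/3$, every initial triple therefore ends with $q_0(x_0)>1/2$. Equation 3 and Lemma 2 then give
$$\hat r\le4(2\alpha)^m\sigma\le8m(2\cdot5^k)^m\operatorname{Reg}_T,$$
which is the claimed factor.

*Running time.* The ranges and the reference values on $S\times U$ take $O(KT)$ arithmetic operations. Within a block, both machine states are determined by their starting states and the labels read. We can thus compute $\lambda_j(x)$, $\beta_j(x)$, and $p_{j,x}$ by dynamic programming over pairs consisting of a label word and an environment state. There are $O(|S||\Sigma|^b)=O(\Delta)$ such pairs, and each evaluation of $\bar\sigma$ takes $O(B)$ table queries. Sampling from a rational distribution by rejection takes a constant expected number of attempts.

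There are at most $|S|(I+1)r$ trials, each with at most $m$ backups. The total expected time is
$$K\Delta^2\operatorname{poly}(T,W,\log K)\le K^{1+\varepsilon}\operatorname{poly}(T,W).\qquad\square$$

### B.5 Signals and coins

Assume ergodicity. For $E\subseteq\Sigma^l$, let $v_E(s)$ be the largest probability, over policies started at $s$, that the next $l$ labels form a word in $E$. Ignoring the first $i$ labels, which we call *waiting*, gives $v_{\Sigma^iE}=\mathcal T^iv_E$, where
$$(\mathcal Tv)(s)=\max_a\sum_{s'}P(s'\mid s,a)v(s').$$

The operator $\mathcal T$ neither increases the maximum nor decreases the minimum of a vector. It also satisfies $\mathcal T^iv\ge P_{\rm ref}^iv$, where $P_{\rm ref}$ is the transition matrix of $\pi_{\rm ref}$. By ergodicity, all entries of some power $P_{\rm ref}^{i_0}$ are at least some $\xi>0$, so
$$\min\mathcal T^{i_0}v\ge\min v+\xi(\max v-\min v).$$
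It follows that $\mathcal T^iv_E$ converges to a constant vector, whose value we call $\kappa(E)$. If $\mu_*>0$ is the stationary distribution of $P_{\rm ref}$, then
$$\langle\mu_*,v_E\rangle\le\kappa(E)\le\max_sv_E(s).\tag{4}$$

**Lemma 4 (Signals).** *Under ergodicity and control, there is an integer $C_0$ with the following property. For every $h\ge1$, one can tabulate in time $2^{O(h)}$ a map $\Sigma^{C_0h}\to\{0,1\}^h$ such that, from every state, the agent can produce any chosen value with probability at least $1-2^{-h}$.*

*Proof.* Control gives a set $E$ with complement $E^c$ such that $v_E+v_{E^c}\ge1$ everywhere, with strict inequality at some state. By Equation 4, $\kappa(E)+\kappa(E^c)>1$. After a long enough wait, there are thus constants $f_0<f_1$ such that, from every state, the agent can choose between making $E$ occur with probability at least $f_1$ and with probability at most $f_0$.

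Repeat this a constant number of times and compare the frequency of $E$ with $(f_0+f_1)/2$. By the Azuma–Hoeffding inequality, the agent can send one bit with error probability at most $2^{-9}$, conditional on any past.

A Hamming ball of radius $2h$ in $\{0,1\}^{8h}$ has at most $2^{8hH(1/4)}\le2^{7h}$ points, where $H$ is the binary entropy. Greedy selection therefore finds $2^h$ codewords at pairwise distance greater than $2h$. Send a codeword bit by bit and decode to the nearest one. Failure requires at least $h$ errors, which has probability at most $\binom{8h}{h}2^{-9h}\le2^{-h}$. □

**Lemma 5 (Coins).** *Under ergodicity and chance, there are disjoint sets $E_0,E_1$ of words of a common length, and rationals $0<p<q_*$, such that at every state*
$$v_{E_0}\le p,\qquad v_{E_1}\le p,\qquad v_{E_0\cup E_1}\ge q_*.$$

*Proof.* Take a word $w$ with $\bar p=\max_sv_{\{w\}}(s)\in(0,1)$. Let $Y$ be the set of words of length $l$ that contain $w$ as a contiguous subword. Under $\pi_{\rm ref}$, the word $w$ has positive probability from some state, so by ergodicity it eventually occurs almost surely. For large $l$, Equation 4 gives $\kappa(Y)>\bar p$.

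Each single word $y\in Y$ has $\kappa(\{y\})\le\bar p$, by conditioning at the position where $w$ begins in $y$. An inclusion-minimal set $E\subseteq Y$ with $\kappa(E)>\bar p$ therefore has at least two words. Split it into two nonempty parts. By minimality, each has $\kappa\le\bar p$. Choose rationals $\bar p<p<q_*<\kappa(E)$ and prepend the same sufficiently long wait to both parts. □

**Slipping actions.** Suppose ergodicity and control hold, and the support of $P(\cdot\mid s,a)$ does not depend on $a$. All policies then have the same possible state sequences. By control, some state can emit two different words of some length $l$. Every state reaches it in exactly $i_0$ steps with positive probability. No word of length $i_0+l$ can therefore be forced, so chance holds.

### B.6 Proof of Theorem 2

*Proof.* Apply OVH with $\xi=\eta^2/2$, and take an instance $\mathsf A,\mathsf B$ of the resulting dimension $D=\Theta(\log N)$. Set $K=\lceil N^{1+\eta/2}\rceil$ and $T=T(K)$. We may assume that $N$ is large.

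*Tests.* Read a message of $2D$ bits as $\mathsf a_1\mathsf b_1\cdots\mathsf a_D\mathsf b_D$. Test 0 passes if $\mathsf a\in\mathsf A$ and $\mathsf a_i\mathsf b_i=0$ for all $i$. Test 1 passes if $\mathsf b\in\mathsf B$. Using a prefix tree, each test is a deterministic automaton with $O(ND)$ states. Some message passes both tests exactly when an orthogonal pair exists.

*Stages.* A stage consists of $\lceil2D/h\rceil$ signals from Lemma 4, with $h=\lceil2\log(2D)\rceil$, followed by one coin from Lemma 5. The first $2D$ decoded bits form the message. A stage takes $\Theta(\log K)$ steps, and the agent can send any chosen message with probability at least $1-1/(2D)$.

A machine enters the stage holding a bit $x$ and applies test $x$ to the message. It then updates its bit as follows.

| Labels read during the coin | Test passed | Test failed |
|---|---|---|
| in $E_0$ | $x$ | $0$ |
| in $E_1$ | $x$ | $1$ |
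| in neither set | $0$ | $0$ |

*Rewards.* After $n$ stages, the machine reads two signs $y,z\in\{-1,1\}$, in that order. Each is given by the first bit of a separate signal with $h=2$, so the agent obtains its chosen sign with probability at least $3/4$. On the last step, at a fixed time $T_0$, the machine pays $yx+2z$. It pays nothing at any other time.

We take the largest $n$ with $T_0\le T$. When $T/\log K$ exceeds a suitable constant, $n=\Theta(T/\log K)$. The machines $\mathcal R_1$ and $\mathcal R_2$ are this automaton started with bits $0$ and $1$, respectively.

*Size.* The automaton stores a clock, its bit, the state of one test, the sign $y$, and the labels of the current signal or coin. This takes $NTD^{O(1)}$ states. Since $N\le K^{1-\eta/3}$ and $T\le K^{\eta/4}$, there are at most $K$ states, and the tables can be written in time $O(K)$.

*Survival of the disagreement.* By the update table, the pair of bits $(0,1)$ either remains $(0,1)$ or becomes equal. Equal bits stay equal. Let $\tau$ be the largest probability, over all policies, that the final bits $x_1,x_2$ differ.

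Suppose there is no orthogonal pair, and consider a stage entered with different bits. At least one machine fails its test. If both fail, the bits become equal. If exactly one fails, they remain different only if the coin lands in $E_x$, where $x$ is the failing machine's bit. Conditional on the history before the coin, this has probability at most $p$. Hence $\tau\le p^n$.

Suppose there is an orthogonal pair. Fix a rational $q\in(p,q_*)$. In every stage, the agent sends a message passing both tests and then aims for $E_0\cup E_1$. Conditional on any past, both attempts succeed with probability at least $(1-1/(2D))q_*\ge q$. Hence $\tau\ge q^n$.

*Regret.* Divide both returns by $\gamma^{T_0-1}$, so that
$$J_i=\mathbb E[yx_i+2z],\qquad J_2-J_1=\mathbb E\big[y\,\mathbf 1\{x_1\ne x_2\}\big].$$
By randomizing its choice in the last signal, the agent can set $\mathbb E[2z]$ to any value in $[-1,1]$ without changing $\mathbb E[yx_i]$. Thus $2\le\operatorname{rng}J_i\le6$.

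A policy change that does not decrease one return decreases the other by at most $\operatorname{rng}(J_2-J_1)\le2\tau$. This gives $\operatorname{Reg}\le\tau$.

For the other direction, take a policy attaining $\tau$, and extend it to $\pi_+$ and $\pi_-$ by aiming for $y=1$ and $y=-1$. Then
$$(J_2-J_1)(\pi_+)\ge\tau/2,\qquad(J_2-J_1)(\pi_-)\le-\tau/2.$$
Since $|\mathbb E[yx_1]|\le1$, the last signal can be chosen so that $J_1(\pi_+)=J_1(\pi_-)=0$. Switching from $\pi_+$ to $\pi_-$ then leaves $J_1$ unchanged and lowers $J_2$ by at least $\tau$. Hence $\operatorname{Reg}\ge\tau/6$. Altogether,
$$\operatorname{Reg}\ge q^n/6\ \text{ if an orthogonal pair exists},\qquad\operatorname{Reg}\le p^n\ \text{ otherwise}.\tag{5}$$

*Conclusion.* If $c$ is small enough, then $(q/p)^n/6>2^{cT/\log K}$ whenever $T/\log K\ge1/c$. Comparing the output of the supposed approximation with $q^n/6$ would then solve Orthogonal Vectors in time $O(K^{2-\eta})=O(N^{2-\eta^2/2})$, contradicting OVH. □

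### B.7 Proofs of the corollaries

*Proof of Corollary 1.* Apply Theorem 1 with $\varepsilon=(e-1)/2$ and Theorem 2 with $\eta=2-e$. □

*Proof of Corollary 2.* Let $\zeta=K^{-a}$, and take the least $T$ with $2\gamma^TK^a/(1-\gamma)\le\zeta$. Then $T=O(a\log K)$ and
$$\operatorname{rng}(J_i-J_i^T)\le\zeta\operatorname{rng}J_i.$$
Since $\zeta<1$, neither truncated return is constant.

Let $\rho$ and $\rho_T$ be the ranges of the difference of the two normalized returns, before and after truncation. Every seminorm satisfies
$$\Big\|\frac f{\|f\|}-\frac g{\|g\|}\Big\|\le\frac{2\|f-g\|}{\|f\|},$$
so $|\rho-\rho_T|\le4\zeta$. Theorem 1, applied with $\varepsilon/2$, gives a factor-$\phi$ approximation $\hat r_T$ of $\operatorname{Reg}_T$ with $\phi=2^{O(a)}$. By Lemma 1,
$$\operatorname{Reg}\le2\hat r_T+4\zeta\le4\phi\operatorname{Reg}+(8\phi+4)\zeta.$$
Outputting $2\hat r_T+4\zeta$ proves the upper bound with $C=12\phi$.

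For the lower bound, use the machines of Appendix B.6 with the largest $T$ satisfying $\gamma^{-T}\le K^{a/2}$. Their rewards have magnitude at most three and their ranges are at least $2\gamma^T$, so they are $a$-conditioned for large $K$. For large fixed $a$ we have $n=\Theta(a)$, and $K^{-a}\le p^n$ for large $K$. By Equation 5, the output is at least $q^n/6$ when an orthogonal pair exists and at most $2Cp^n$ otherwise. Under OVH these ranges cannot be disjoint for all large $K$, which gives $C=2^{\Omega(a)}$. □

*Proof of Corollary 3.* Otherwise, $2^{\lceil K^{\eta/5}\rceil}d$ would approximate regret within a factor $2^{\lceil K^{\eta/5}\rceil}$ for all large $K$. This contradicts Theorem 2 with $T=\Theta(K^{\eta/4})$, since $\operatorname{Reg}=\operatorname{Reg}_T$ on its instances. □
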